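\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Bellman Error Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{chen2025}:
on-policy centered temporal difference learning (CTD) converges with
probability one to the centered TD fixpoint. Both CTD updates are multiples
of one scalar, so a single identity describes the drift of the whole error.
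One completed square then yields a nonnegative supermartingale, and no
theorem of stochastic approximation is needed. We also examine the companion
theorem for the off-policy CTDC algorithm. It is false as stated, already on
the standard 2-state example. We repair the algorithm with one extra scalar
and prove its convergence by the same method.
\end{abstract}

\section{Introduction}

Reinforcement learning in continuing problems can spend much of its effort on
estimating an offset that all state values share. Centering methods learn this
offset separately. \citet{wan2021} used the temporal difference (TD) error to
estimate the average reward. \citet{naik2024} brought the idea to discounted
problems as reward centering. \citet{chen2025} interpreted value-based reward
centering as Bellman error centering and studied two linear algorithms, CTD
and CTDC, which appear under other names in \citet{chen2024}. Their main
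result (their Theorem~4.1) is the convergence of on-policy CTD. Their
Theorem~5.1 makes the analogous claim for off-policy CTDC.

Two approaches are available for such multi-time-scale recursions. In the
approach through ordinary differential equations (ODEs), \citet{borkar1997}
proved convergence on two time scales when the iterates are bounded.
\citet{borkar2000} gave a boundedness criterion for one time scale.
\citet{lakshminarayanan2017} extended it to two time scales, \citet{deb2021}
to any number, and \citet{mahadevan2026} to two time scales with Markovian
noise.

In the Lyapunov approach, \citet{saberi1984} combined a function of the slow
error with a function of the fast tracking error. \citet{gupta2019} applied
this construction to linear recursions with constant step sizes.
\citet{doan2020} added the two squared errors and obtained almost sure
convergence from the theorem of \citet{robbins1971}, for noise of fixed
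variance and under an extra step-size condition
($\sum_k\alpha_k^2/\beta_k<\infty$ in the notation below).
\citet{vidyasagar2026} removed both restrictions. That work is the closest to
ours. Together with a positivity estimate, its general nonlinear theorem
implies the convergence of CTD, and this is the simplest complete route that
we know in the literature.

Three points motivate another look.
(1)~The proof of \citet{chen2025} rests on the ODE theory, and it checks the
boundedness criterion for each time scale separately rather than for the
coupled iterates.
(2)~The route of \citet{vidyasagar2026} still has several stages: Lyapunov
functions for a fast and a slow subsystem, a lemma bounding their interaction,
a matrix stability test for a singularly perturbed ODE, estimates for two
noise sequences, and the Robbins--Siegmund theorem.
(3)~The slow ODE that \citet{chen2025} analyze for CTDC does not match the
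mean of its update.

\textbf{Our contributions} are the following.
(1)~We prove the CTD theorem in full, quoting only the convergence of
nonnegative supermartingales.
(2)~We keep the Lyapunov function of the works above, which is not new, and
remove the stages around it. The subsystems, the interaction lemma and the
stability test are replaced by the identity~\eqref{eq:identity} and one
completed square. The updates are never split into mean and noise.
(3)~We disprove the CTDC theorem and prove a corrected version.

\section{Background}

\subsection{Markov Decision Process}

We use the setting of \citet{chen2025}: a Markov decision process with finitely
many states and actions, bounded rewards, a discount factor $\gamma\in(0,1)$,
and values approximated by $\theta^\top\phi(s)$ with $\theta\in\mathbb{R}^m$.
A transition from $s$ to $s'$ with reward $r$ gives the sample
$(\phi,r,\phi')=(\phi(s),r,\phi(s'))$. The learner receives i.i.d.\ copies
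$(\phi_k,r_k,\phi_k')$, $k\ge0$. Write
\[
\psi=\phi-\gamma\phi',\qquad
\bar\phi=\E[\phi],\qquad \bar\psi=\E[\psi],\qquad \bar r=\E[r].
\]
In on-policy learning, $s$ and $s'$ are consecutive states of a stationary
chain. Like the original proof, we use this only through
\begin{equation}
\Cov(\phi',\phi')=\Cov(\phi,\phi).
\label{eq:onpolicy}
\end{equation}
The second moments that we need are
\begin{equation}
\E\big[(1+\|\phi\|^2)(1+r^2+\|\psi\|^2)\big]<\infty.
\label{eq:moments}
\end{equation}
Condition~\eqref{eq:moments} holds automatically in this setting, since the
samples are bounded. We record it because our proof for CTD also works on any
state space where it holds. The noise bounds in the original proof require the
same moments, and Appendix~\ref{app:moments} shows that on an infinite state
space the second moments of $\phi,r,\phi'$ alone would not suffice.

Step sizes and initial values are deterministic. We write $\E_k$ for
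expectation given the samples with index less than $k$, and $\|\cdot\|$ for
the Euclidean norm. We use the fact that \emph{a nonnegative supermartingale
converges almost surely to a finite limit}
\citep[Chapter~11]{williams1991}.

\subsection{Centered TD Learning}

Let $\delta_k=r_k-\psi_k^\top\theta_k$ be the TD error. CTD keeps an estimate
$\omega_k$ of its mean and learns from the difference
$\eps_k=\delta_k-\omega_k$:
\begin{equation}
\theta_{k+1}=\theta_k+\alpha_k\eps_k\phi_k,\qquad
\omega_{k+1}=\omega_k+\beta_k\eps_k.
\label{eq:ctd}
\end{equation}
Define
\[
\bA=\Cov(\phi,\psi)=\E[\phi\psi^\top]-\bar\phi\bar\psi^\top,\qquad
b=\Cov(\phi,r).
\]
When $\bA$ is non-singular, the \textbf{centered TD fixpoint} is
$\theta^*=\bA^{-1}b$, the solution of $\E[(\delta-\E[\delta])\phi]=0$.

\section{The Error Vector}

We measure $\theta_k$ against the fixpoint and $\omega_k$ against the current
mean TD error:
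\[
e_k=\theta_k-\theta^*,\qquad
z_k=\omega_k-\E_k[\delta_k]=\omega_k-\bar r+\bar\psi^\top\theta_k,\qquad
x_k=\begin{pmatrix}e_k\\ z_k\end{pmatrix}.
\]
By~\eqref{eq:ctd}, the increment of $x_k$ is a multiple of $\eps_k$:
\begin{equation}
x_{k+1}-x_k=\eps_k
\begin{pmatrix}\alpha_k\phi_k\\ \beta_k+\alpha_k\bar\psi^\top\phi_k\end{pmatrix}.
\label{eq:increment}
\end{equation}
Given the past, $\eps_k$ has mean $-z_k$, and its covariance with $\phi_k$ is
$b-\bA\theta_k=-\bA e_k$. That is,
\begin{equation}
\E_k[\eps_k]=-z_k,\qquad \E_k[\eps_k\phi_k]=-\bA e_k-z_k\bar\phi.
\label{eq:means}
\end{equation}
By~\eqref{eq:moments}, $x_{k+1}$ is an affine function of $x_k$ with
square-integrable coefficients independent of $x_k$, so every $x_k$ is square
integrable.

\section{Proof of Convergence of On-policy CTD}

This section proves Theorem~4.1 of \citet{chen2025}, together with the
convergence of $\omega_k$.

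\begin{theorem}[Convergence of on-policy CTD]
\label{thm:ctd}
Run~\eqref{eq:ctd} on i.i.d.\ on-policy samples, or on any i.i.d.\ samples
satisfying~\eqref{eq:onpolicy} and~\eqref{eq:moments}. Suppose that $\bA$ is
non-singular and that the positive step sizes obey
\[
\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad
\sum_k(\alpha_k^2+\beta_k^2)<\infty,\qquad \alpha_k=o(\beta_k).
\]
Then, with probability one, $\theta_k\to\bA^{-1}b$ and
$\omega_k\to\bar r-\bar\psi^\top\bA^{-1}b$.
\end{theorem}

\begin{proof}
We must show that $x_k\to0$.

First, for $e\in\mathbb{R}^m$, the Cauchy--Schwarz inequality
and~\eqref{eq:onpolicy} give
\[
e^\top\bA e=\Var(e^\top\phi)-\gamma\,\Cov(e^\top\phi,e^\top\phi')
\ge(1-\gamma)\Var(e^\top\phi).
\]
If this variance vanishes, then $e^\top\bA=\Cov(e^\top\phi,\psi)=0$, so $e=0$.
Hence there is $c>0$ with $e^\top\bA e\ge2c\|e\|^2$ for all $e$.

Next, \eqref{eq:increment} and~\eqref{eq:means} give the identity
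\begin{equation}
\E_k\big[x_k^\top(x_{k+1}-x_k)\big]
=-\beta_kz_k^2-\alpha_k(e_k+z_k\bar\psi)^\top(\bA e_k+z_k\bar\phi).
\label{eq:identity}
\end{equation}
Put $h=\bar\phi+\bA^\top\bar\psi$ and
$L=\|h\|^2/(4c)+|\bar\psi^\top\bar\phi|$. Completing the square,
\[
(e+z\bar\psi)^\top(\bA e+z\bar\phi)
=e^\top\bA e+z\,h^\top e+z^2\,\bar\psi^\top\bar\phi
\ \ge\ c\|e\|^2-Lz^2 .
\]
From some index $k_0$ on we have $\beta_k\ge(c+L)\alpha_k$, and therefore
\begin{equation}
\E_k\big[x_k^\top(x_{k+1}-x_k)\big]\le-c\,\alpha_k\|x_k\|^2 .
\label{eq:drift}
\end{equation}
Also, $|\eps_k|$ is at most a constant times
$(1+|r_k|+\|\psi_k\|)(1+\|x_k\|)$. So \eqref{eq:increment}
and~\eqref{eq:moments} give a constant $K$ such that, for $k\ge k_0$,
\begin{equation}
\E_k\|x_{k+1}-x_k\|^2\le K\beta_k^2\,(1+\|x_k\|^2).
\label{eq:square}
\end{equation}

Finally, expand $\|x_{k+1}\|^2$ and use \eqref{eq:drift}
and~\eqref{eq:square}:
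\[
\E_k\big[1+\|x_{k+1}\|^2\big]
\le(1+K\beta_k^2)(1+\|x_k\|^2)-2c\,\alpha_k\|x_k\|^2 .
\]
The products $p_k=\prod_{j\ge k}(1+K\beta_j^2)$ are finite and decrease to $1$.
Multiplying the last inequality by $p_{k+1}\ge1$ shows that
\[
W_k=p_k(1+\|x_k\|^2)+2c\sum_{j=k_0}^{k-1}\alpha_j\|x_j\|^2,\qquad k\ge k_0,
\]
is a nonnegative supermartingale. Almost surely it has a finite limit. The sum
in $W_k$ is then nondecreasing and bounded, so it converges, and hence
$\|x_k\|^2$ converges too. Since $\sum_j\alpha_j=\infty$, the limit of
$\|x_k\|^2$ is $0$.
\end{proof}

The first step is the centered form of an argument of \citet{tsitsiklis1997}.
The multiplier $p_k$ is the classical device of \citet{gladyshev1965} and
\citet{robbins1971}. Note that $\alpha_k=o(\beta_k)$ was used only to get
$\beta_k\ge(c+L)\alpha_k$ eventually, so a small constant ratio
$\alpha_k/\beta_k$ works as well. The proof of the main theorem is complete,
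and it does not depend on anything below.

\section{Proof of Convergence of Corrected Off-policy CTDC}

This section identifies the matrix that governs CTDC and restores the intended
guarantee. The samples are i.i.d.\ and bounded, but~\eqref{eq:onpolicy} is no
longer assumed. For $\kappa\in\{0,1\}$, consider
\begin{equation}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\big[\eps_k\phi_k
   -\gamma\phi_k'(\phi_k^\top u_k)-\kappa\,\nu_k\psi_k\big],\\
u_{k+1}&=u_k+\zeta_k(\eps_k-\phi_k^\top u_k)\phi_k,\\
\omega_{k+1}&=\omega_k+\beta_k\eps_k,\\
\nu_{k+1}&=\nu_k+\beta_k(\phi_k^\top u_k-\nu_k).
\end{aligned}
\label{eq:ctdc}
\end{equation}
For $\kappa=0$ the scalar $\nu_k$ has no effect, and this is the CTDC algorithm
of \citet{chen2025}, modeled on TDC \citep{sutton2009}. We call the case
$\kappa=1$ \textbf{corrected CTDC}. Define
\[
\bC=\E[\phi\phi^\top],\qquad
\bB_\kappa=\E[\phi\psi^\top]-\kappa\,\bar\phi\bar\psi^\top,\qquad
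\bM_\kappa=\bB_\kappa^\top\bC^{-1}\bA .
\]
The original analysis assigns to CTDC the matrix
$\bM_1=\bA^\top\bC^{-1}\bA$. Equation~\eqref{eq:ctdcmeans} below shows that
its matrix is $\bM_0$, whose left factor is not centered.

\begin{theorem}[Convergence of corrected CTDC]
\label{thm:ctdc}
Let $\bA$ and $\bC$ be non-singular. Suppose that each of the positive sequences
$\alpha_k,\zeta_k,\beta_k$ has infinite sum and finite sum of squares, and that
$\alpha_k=o(\zeta_k)$ and $\zeta_k=o(\beta_k)$. Then corrected CTDC satisfies
$\theta_k\to\bA^{-1}b$ with probability one. The original CTDC does so as well
if every eigenvalue of $\bM_0$ has positive real part.
\end{theorem}

\begin{proof}
Keep $e_k$ and $z_k$, and set $v_k=u_k+\bC^{-1}\bA e_k$ and
$y_k=\nu_k-\bar\phi^\top u_k$. We drop the index $k$ and write
$\Delta e=\E_k[e_{k+1}-e_k]$, and likewise for the other variables.
From~\eqref{eq:means} and $\gamma\E[\phi'\phi^\top]=\bC-\bB_0^\top$,
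\begin{equation}
\begin{aligned}
\Delta e&=\alpha\big[-\bM_\kappa e+(\bB_\kappa^\top-\bC)v
          -z\bar\phi-\kappa y\bar\psi\big],\\
\Delta v&=-\zeta(\bC v+z\bar\phi)+\bC^{-1}\bA\,\Delta e,\\
\Delta z&=-\beta z+\bar\psi^\top\Delta e,\\
\Delta y&=-\beta y+\zeta\,\bar\phi^\top(\bC v+z\bar\phi).
\end{aligned}
\label{eq:ctdcmeans}
\end{equation}
The matrices $\bC$ and $\bM_1$ are symmetric positive definite. So in both cases
of the theorem the eigenvalues of $\bM_\kappa$ have positive real parts, and
$\bP=\int_0^\infty\exp(-t\bM_\kappa^\top)\exp(-t\bM_\kappa)\,dt$ is positive
definite with $\bP\bM_\kappa+\bM_\kappa^\top\bP=\mathbf{I}$.

Let $q=(z,y)$, and now take $x=(\bP^{1/2}e,v,q)$. By~\eqref{eq:ctdcmeans},
\[
x^\top\Delta x=-\tfrac12\alpha\|e\|^2-\zeta\,v^\top\bC v-\beta\|q\|^2+R,
\]
where, for a constant $K$,
\[
|R|\le K\big[\alpha(\|e\|+\|v\|+\|q\|)+\zeta\|q\|\big]\,(\|v\|+\|q\|).
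\]
Put $N=\alpha\|e\|^2+\zeta\|v\|^2+\beta\|q\|^2$. Once
$\alpha\le\zeta\le\beta$, we have
\[
|R|\le K\big(6\sqrt{\alpha/\zeta}+2\sqrt{\zeta/\beta}\big)N,
\]
and the factor in front of $N$ tends to zero. The other three terms of
$x^\top\Delta x$ sum to at most $-c'N$ for a constant $c'>0$. As $N$ is at
least a positive constant times $\alpha\|x\|^2$, inequality~\eqref{eq:drift}
holds for some $c>0$ and all large $k$. So does~\eqref{eq:square}, because
$x_{k+1}-x_k$ is affine in $x_k$ with coefficients of size $O(\beta_k)$. The
last paragraph of the proof of Theorem~\ref{thm:ctd} now gives $x_k\to0$
almost surely.
\end{proof}

\section{The 2-state Counterexample}

Theorem~5.1 of \citet{chen2025} claims convergence of the original CTDC with no
condition on $\bM_0$. We test it on the 2-state problem from their experiments.
The features are $1$ and $2$, all rewards are zero, and $\gamma=0.9$. The
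behavior policy moves to a uniformly random state, and the target policy always
moves to the second state. On the sub-samples that CTDC uses, $\phi$ is
therefore uniform on $\{1,2\}$ and $\phi'=2$. Thus
\[
\bar\phi=1.5,\quad \bar\psi=-0.3,\quad \bA=0.25,\quad \bC=2.5,\quad
\bB_0=-0.2,\quad \theta^*=0 .
\]
Both $\bA$ and $\bC$ are non-singular, but $\bM_0=-0.02$. This instability is
slow, so short runs need not display it. We confirm it with an indefinite
Lyapunov function, in the manner of Chetaev's instability theorem.

\begin{lemma}
\label{lem:counter}
On this problem, run the original CTDC from $(\theta_0,u_0,\omega_0)=(1,0,0)$
with
\[
\alpha_k=(k+n)^{-1},\qquad \zeta_k=(k+n)^{-5/6},\qquad \beta_k=(k+n)^{-2/3}.
\]
If $n$ is large enough, then $\E[\min(1,\theta_k^2)]\ge1/4$ for all $k$.
In particular, $\theta_k$ does not converge to $\theta^*$, even in probability.
\end{lemma}

\begin{proof}
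All constants below are independent of $k$ and $n$. Here $e=\theta$,
$v=u+0.1\,\theta$ and $z=\omega-0.3\,\theta$, and~\eqref{eq:ctdcmeans} reads
\begin{gather*}
\Delta e=\alpha(0.02\,e-2.7\,v-1.5\,z),\\
\Delta v=-\zeta(2.5\,v+1.5\,z)+0.1\,\Delta e,\qquad
\Delta z=-\beta z-0.3\,\Delta e .
\end{gather*}
Let $w=(v,z)$. The ratios $\alpha/\zeta$ and $\zeta/\beta$ are at most
$n^{-1/6}$, and $2|vz|\le v^2+z^2$. So there is a constant $K$ such that, for
large $n$ and every $k$,
\[
e\,\Delta e\ge-K\alpha|e|\,\|w\|,\qquad
w^\top\Delta w\le-\zeta\|w\|^2+K\alpha|e|\,\|w\| .
\]
Let $x=(e,w)$, $D=1+\|x\|^2$, $F(x)=(e^2-\|w\|^2)/D$ and $t=|e|\,\|w\|/D$. Then
\begin{align*}
\nabla F(x)^\top\Delta x
&=\frac{2}{D^2}\Big[(1+2\|w\|^2)\,e\,\Delta e-(1+2e^2)\,w^\top\Delta w\Big]\\
&\ge4\zeta t^2-4K\alpha t\ \ge\ -K^2\alpha^2/\zeta .
\end{align*}
Since the rewards vanish, $\|x_{k+1}-x_k\|$ is at most a constant times
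$\beta_k\|x_k\|$, and so at most $\|x_k\|/2$ for large $n$. The Hessian of $F$
has norm $O(1/D)$. The remainder in the first-order Taylor expansion of
$F(x_{k+1})$ about $x_k$ is therefore $O(\beta_k^2)$, uniformly in $x_k$.
As $F(x_0)=3/7$, summing over the steps gives
\[
\E[F(x_k)]\ge\frac37-O\Big(\sum_{j\ge n}\big(j^{-7/6}+j^{-4/3}\big)\Big)
\ge\frac14
\]
for large $n$. It remains to note that $F(x_k)\le\min(1,\theta_k^2)$.
\end{proof}

These samples and step sizes meet every hypothesis of Theorem~5.1 of
\citet{chen2025}, so that statement is false.

\section{Conclusion and Future Work}

The convergence of on-policy CTD follows from one drift identity, one completed
square and the supermartingale convergence theorem. The same computation shows
that CTDC lacks a centering term, and that adding the term restores off-policy
convergence.

Two directions remain:

(1) finding an equally short proof when the samples come from a single Markov
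trajectory;

(2) comparing corrected CTDC with CTDC and TDC in experiments.

\section{Impact Statement}

This work is theoretical. Its practical consequence is that uncorrected CTDC
should not be relied on for off-policy stability.

\appendix
\section{Second Moments on Infinite State Spaces}
\label{app:moments}

We show that, outside the finite setting, condition~\eqref{eq:moments} cannot
be replaced by finite second moments of $\phi$, $r$ and $\phi'$ alone.
Let $\phi$ and $\phi'$ be independent copies of a symmetric real variable with
$\Pr(\phi^2>t)=t^{-4/3}$ for $t\ge1$, and let $r=\operatorname{sign}(\phi)$.
These are on-policy samples with bounded rewards. They have
$\bA=\E[\phi^2]=4$ and $b=\E|\phi|>0$, so $\theta^*\ne0$. Take
$\alpha_k=(k+1)^{-3/4}$ and $\beta_k=(k+1)^{-2/3}$. The CTD increment is
\[
\theta_{k+1}-\theta_k
=\alpha_k\phi_k^2\Big(\frac1{|\phi_k|}-\theta_k\Big)
+\alpha_k\phi_k(\gamma\phi_k'\theta_k-\omega_k).
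\]
With probability $1/(k+1)$ we have $\alpha_k\phi_k^2>1$, and then the first term
has modulus at least $|\theta_k|-\sqrt{\alpha_k}$. Changing the sign of $\phi_k$
preserves the first term and negates the second. Hence, given the past, the
event
\[
|\theta_{k+1}-\theta_k|\ge|\theta_k|-\sqrt{\alpha_k}
\]
has probability at least $1/(2k+2)$. L\'evy's extension of the Borel--Cantelli
lemma states that adapted events whose conditional probabilities have infinite
sum occur infinitely often, almost surely \citep[Chapter~12]{williams1991}.
This rules out convergence to a nonzero limit, so $\theta_k\to\theta^*$ has
probability zero.

\end{document}
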